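# Linear Instance Data for Union Bicategories of Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterson defined a *union bicategory of relations* to be a locally posetal 2-category that is a bicategory of relations both as it stands and with its 2-morphisms reversed. No axiom relates the two monoidal products. We ask what these structures are, and find that they are built from abelian groups. Each homomorphism $d$ of abelian groups gives an example $\mathbf{Add}(d)$, whose objects are the factorizations of $d$. We prove that every small union bicategory embeds in a twisted form of $\mathbf{Add}(d)$, in which $d$ varies over a modular lattice. The twist can be removed when a class in $\mathrm{Ext}^2$ vanishes, as it does whenever the objects are generated by three types. With four types the twist cannot always be removed. Moreover, no finite set of first-order axioms characterizes the small union bicategories that embed in some $\mathbf{Add}(d)$.

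## 1 Introduction

In categorical knowledge representation, an ontology is a finitely presented category with extra structure, and its instance data are functors into a prototype category. A good prototype is *complete*: a subsumption that holds in all instance data can be derived from the ontology. For Patterson's relational ologs [Pat17], which are finitely presented bicategories of relations, the category $\mathbf{Rel}$ of sets and relations is complete in this sense.

To add unions to the language, Patterson introduced union bicategories of relations [Pat17, §9.2]. The definition repeats the axioms of Carboni and Walters [CW87] for a second monoidal product, with the order reversed. It was meant to cover both ordinary and linear relations. As we explain in Section 2, it does not cover $\mathbf{Rel}$. This raises a question that does not seem to have been considered: *what is the prototype of a union bicategory?*

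There is a natural candidate. For a homomorphism $d\colon P\to Q$ of abelian groups, the factorizations $P\to X\to Q$ are the objects of a union bicategory $\mathbf{Add}(d)$. Its two products are the pullback over $Q$ and the pushout under $P$. We call structure-preserving functors into these bicategories *linear instance data*. Our results are as follows.

- Every small union bicategory embeds in $\mathbf{Add}(E)$, a generalization of $\mathbf{Add}(d)$ in which $E$ is a diagram of homomorphisms indexed by a modular lattice.
- Linear instance data are complete for ontologies with at most three basic types.
- They are incomplete for some finitely presented ontology with four basic types.
- The small union bicategories that embed in some $\mathbf{Add}(d)$ are not finitely axiomatizable in first-order logic.

The first result is an analogue of the exact embedding theorem for abelian categories. The threshold between three and four comes from lattice theory: three elements generate a finite modular lattice of a very simple kind, whereas four can generate a projective plane.

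**How to read this paper.** We assume the basic theory of bicategories of relations, Yoneda's description of $\mathrm{Ext}$, and Łoś's theorem. Section 4 uses only the definitions and statements of Section 3, so the Appendices may be read last.

**Organization of paper.** Section 2 reviews union bicategories. Section 3 constructs the examples and states the representation theorem. Section 4 proves the three results about linear instance data, and Section 5 lists some questions. Appendix A verifies the axioms for the examples, and Appendix B proves the representation theorem.

## 2 Union bicategories of relations

Morphisms in a bicategory are composed from left to right, and 2-morphisms are written $R\le S$. Homomorphisms act on the left of their arguments, and $\circ$ denotes their usual composition. We suppress associators and unitors.

A *bicategory of relations* [CW87; Pat17, §4] is a symmetric monoidal locally posetal 2-category with a coherent family of cocommutative comonoids $\Delta\colon X\to X\otimes X$, $t_X\colon X\to I$. Every morphism must be a lax comonoid homomorphism, $\Delta$ and $t_X$ must have right adjoints, and $\Delta$ and its adjoint must satisfy the Frobenius equations. The hom-posets then have finite meets, and there is a converse operation $\dagger$. The left adjoints, or *maps*, form a category $\mathrm{Map}(\mathcal B)$ with product $\otimes$ and terminal object $I$. The right adjoint of a map $f$ is $f^\dagger$.

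**Definition** ([Pat17, §9.2]). A *union bicategory (of relations)* is a locally posetal 2-category $\mathcal B$ with two monoidal structures, such that $(\mathcal B,\otimes,I)$ and $(\mathcal B^{\mathrm{co}},\oplus,O)$ are bicategories of relations.

We call a finitely presented union bicategory a *union olog*, and its object generators *basic types*.

Applying standard facts about bicategories of relations [CW87, §§1–2] to $\mathcal B^{\mathrm{co}}$ gives the following.

- **(U1)** $\mathrm{Map}(\mathcal B)$ has coproduct $\oplus$, with injections $\iota_j$ and codiagonal $\blacktriangledown$, and initial object $O$. The map $o_X\colon O\to X$ is the least element of $\mathcal B(O,X)$. The converse $\ddagger$ of $\mathcal B^{\mathrm{co}}$ agrees with $\dagger$ on maps and their adjoints.
- **(U2)** Joins are given by $R\cup S=\blacktriangledown^\dagger(R\oplus S)\blacktriangledown$. The copairing of maps is $[f,g]=\iota_1^\dagger f\cup\iota_2^\dagger g$. The dual modular law $(R\cup TS^\ddagger)S\le RS\cup T$ holds.
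- **(U3)** If $R\ge 1_X$ and $o_XR=o_X$, then $R=1_X$.
- **(U4)** Bending wires gives order isomorphisms $R\mapsto\ulcorner R\urcorner$ from $\mathcal B(X,Y)$ to $\mathcal B(O,X\oplus Y)$. For maps $f,g$ they satisfy
$$\ulcorner f^\dagger Rg\urcorner=\ulcorner R\urcorner(f\oplus g),\qquad \ulcorner 1_X\urcorner=o_X\blacktriangledown^\dagger,\qquad \ulcorner RS\urcorner=(\ulcorner R\urcorner\iota_{12}\cup\ulcorner S\urcorner\iota_{23})\,\iota_{13}^\dagger .$$
Here the $\iota_{jk}$ are the injections into $X\oplus Y\oplus Z$.

A functor between union bicategories is *structure-preserving* if it preserves binary meets and joins, and preserves $I$ and $O$ up to isomorphism. It then preserves the remaining structure. Indeed, it preserves maps and $\top=t_Xt_Y^\dagger$. Product projections are characterized by $\pi_1^\dagger\pi_2=\top$ and $\pi_1\pi_1^\dagger\cap\pi_2\pi_2^\dagger=1$, and
$$R\otimes S=\pi_1R\pi_1^\dagger\cap\pi_2S\pi_2^\dagger,\qquad R^\dagger=\pi_2^\dagger(1\cap\pi_1R\pi_2^\dagger)\pi_1 .$$
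The dual argument applies to $\oplus$ and $\ddagger$. An *embedding* is a structure-preserving functor that reflects the order on each hom-poset.

*Remark.* In a bicategory of relations, every $R\le 1$ is idempotent. In a union bicategory, therefore, every reflexive relation is transitive, so $\mathbf{Rel}$ is not an example. Contrary to [Pat17, §9.1], the disjoint union does not satisfy the Frobenius equations. It satisfies the bialgebra equations, as in the tape diagrams of [BDS23]. In fact, if $\oplus$ is a coproduct in all of $\mathcal B$, then (U4) makes every hom-poset a singleton. The second Frobenius axiom must thus be dropped from Patterson's definition of a *distributive* bicategory of relations. We study union bicategories exactly as he defined them.

## 3 Additive relations

### 3.1 Factorizations of a homomorphism

Fix a homomorphism $d\colon P\to Q$ of abelian groups. The objects of $\mathbf{Fact}(d)$ are the factorizations $P\xrightarrow{i}X\xrightarrow{q}Q$ of $d$. Its morphisms are the homomorphisms commuting with $i$ and $q$.

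**Definition.** The 2-category $\mathbf{Add}(d)$ has the same objects as $\mathbf{Fact}(d)$. A morphism $X\to Y$ is a submonoid of $X\times_QY$ containing $(iu,iu)$ for every $u\in P$. Composition, identities and order are those of $\mathbf{Rel}$.

A left adjoint in $\mathbf{Rel}$ is a function, so $\mathrm{Map}(\mathbf{Add}(d))=\mathbf{Fact}(d)$. We shall see that $\mathbf{Add}(d)$ is a union bicategory, in which the join of two relations is their sum.

For $d\colon0\to0$ the two products coincide, and the morphisms include all linear relations and convex cones. For $d\colon0\to\mathbb R$, a real vector space with a nonzero functional $q$ is the homogenization of the affine space $q^{-1}(1)$. Here $\otimes$ and $\oplus$ give the product and the join of affine spaces, and the join of cones gives the convex hull.

### 3.2 Twisting by a lattice

We now let $d$ vary from object to object.

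**Definition.** A *base* $E$ consists of a bounded lattice $L$ and a natural transformation $d\colon P\to Q$ between functors $L\to\mathbf{Ab}$. Writing $K=\ker d$ and $C=\operatorname{coker}d$, we require the following.

- **(B1)** For $l\le m$, the map $K_l\to K_m$ is surjective and $C_l\to C_m$ is injective.
- **(B2)** For all $l,m$, the sequence $0\to K_{l\wedge m}\to K_l\times K_m\to K_{l\vee m}\to0$, whose second map is the difference, is exact. The same holds for $C$.

We leave the transition maps of $P$ and $Q$ unnamed. An object of $\mathbf{Fact}(E)$ is a *label* $l\in L$ together with a factorization $P_l\xrightarrow{i}X\xrightarrow{q}Q_l$ of $d_l$. A morphism $(l,X)\to(m,Y)$ requires $l\le m$, and is a homomorphism $X\to Y$ compatible with $i$, $q$ and the transition maps. For $k\le l$, we say that $x\in X$ *lies over* $s\in Q_k$ if $qx$ is the image of $s$.

This category has terminal object $I=(1,Q_1)$ and initial object $O=(0,P_0)$. The product of $(l,X)$ and $(m,Y)$ has label $l\wedge m$, and their coproduct has label $l\vee m$. The underlying groups are
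$$X\otimes Y=\{(s;x,y)\in Q_{l\wedge m}\times X\times Y: x\text{ and }y\text{ lie over }s\},$$
$$X\oplus Y=(P_{l\vee m}\times X\times Y)\big/\{(u-v,-iu,iv):u\in P_l,\ v\in P_m\}.$$
Pullbacks are the evident subgroups of products, and pushouts are the evident quotients of coproducts.

Define functors $N,G\colon\mathbf{Fact}(E)\to\mathbf{Ab}$ by $N(X)=\ker q$ and $G(X)=\operatorname{coker}i$. Then $N(X\otimes Y)=N(X)\times N(Y)$ and $G(X\oplus Y)=G(X)\times G(Y)$.

**Proposition** (additive relations). *Let $E$ be a base. The natural homomorphism*
$$\theta\colon G(X\otimes Y)\to N(X\oplus Y),\qquad (s;x,y)\mapsto\iota_2y-\iota_1x,$$
*is an isomorphism. Write $H(X,Y)$ for either group. There is a union bicategory $\mathbf{Add}(E)$ with the objects of $\mathbf{Fact}(E)$, whose morphisms $X\to Y$ are the submonoids of $H(X,Y)$, ordered by inclusion. In terms of $G$ and of $N$ respectively, composition and identities are*
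$$RS=\pi_{13}(\pi_{12}^{-1}R\cap\pi_{23}^{-1}S),\qquad 1_X=\operatorname{im}G(\Delta),\tag{1}$$
$$RS=\iota_{13}^{-1}(\iota_{12}R+\iota_{23}S),\qquad 1_X=\ker N(\blacktriangledown).\tag{2}$$
*Taking graphs gives a functor $\mathbf{Fact}(E)\to\mathrm{Map}(\mathbf{Add}(E))$ that preserves finite products and finite coproducts.*

The proof is in Appendix A. When $L$ has one element, a base is a single homomorphism $d$, and (1) recovers $\mathbf{Add}(d)$.

Formula (2) gives a *transfer principle*. A functor $\mathbf{Fact}(E)\to\mathbf{Fact}(E')$ that preserves finite coproducts and $I$, and commutes with $N$ up to natural isomorphism, induces an embedding $\mathbf{Add}(E)\to\mathbf{Add}(E')$. By (1), the same holds for a functor that preserves finite products and $O$ and commutes with $G$.

Our main theorem, proved in Appendix B, says that these examples suffice.

**Theorem** (representation). *Every small union bicategory $\mathcal B$ embeds in $\mathbf{Add}(E)$ for some base $E$. The base can be chosen so that its lattice is modular and each element of the lattice is the label of the image of an object of $\mathcal B$.*

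**Bibliographic remarks.** Carboni and Walters treat the case in which the two products coincide, and relate it to abelian categories [CW87, §5]. The identification of relations with corelations in an abelian category is classical (see [FZ17]); $\theta$ generalizes it. The interaction of copying and addition is studied diagrammatically in [BPS17], and polyhedral cones and polyhedra are axiomatized in [BDS21], again with a single monoidal product. At the level of maps, the closest precedents are Carboni's characterization of slices of additive categories [Car89] and Bourn's essentially affine categories [Bou91]; see [BGJ19] for the surrounding theory. We know of no earlier representation theorem for two unrelated products, nor of an earlier appearance of the lattice twist.

## 4 Instance data

*Linear instance data* for a union bicategory $\mathcal B$ is a structure-preserving functor $\mathcal B\to\mathbf{Add}(d)$, for a single homomorphism $d$. An embedding of this kind is instance data in which exactly the derivable subsumptions hold.

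### 4.1 Removing the twist

A base $E$ gives an exact sequence $0\to K\to P\to Q\to C\to0$ in the functor category $\mathbf{Ab}^L$, and hence a Yoneda class $[E]\in\mathrm{Ext}^2(C,K)$.

**Lemma** (untwisting). *If $[E]=0$, then $\mathbf{Add}(E)$ embeds in $\mathbf{Add}(0\colon K_0\to C_1)$.*

*Proof.* Let $f\colon E\to E'$ be a morphism of bases over $L$ that induces isomorphisms on $K$ and $C$. For each $l$, the square with corners $P_l,Q_l,P'_l,Q'_l$ is then both a pullback and a pushout.

Pushing out along $P_l\to P'_l$ defines a functor $f_!\colon\mathbf{Fact}(E)\to\mathbf{Fact}(E')$ that preserves finite coproducts and $I$. We check that $N(X)\to N(f_!X)$ is bijective.

- If $(x,u')$ represents an element of $N(f_!X)$, the pullback property gives $u\in P_l$ with $du=qx$ and $fu=-u'$. So $(x,u')$ is equivalent to $(x-iu,0)$, and $x-iu\in N(X)$.
- If $x\in N(X)$ maps to zero, then $x=iu$ with $fu=0$ and $du=0$. So $u=0$.

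Dually, pulling back along $Q_l\to Q'_l$ preserves finite products and $O$, and commutes with $G$. By the transfer principle, each of $\mathbf{Add}(E)$ and $\mathbf{Add}(E')$ embeds in the other.

Since $[E]=0$, a finite zigzag of such morphisms connects $E$ to the base $0\colon K\to C$. For that base, send $K_l\to X\to C_l$ to $K_0\to X\to C_1$. This functor preserves $O$ and $I$. It commutes with $N$ because $C_l\to C_1$ is injective. It preserves binary coproducts because, by (B1) and (B2), $K_{l\vee m}$ is the pushout of $K_l\leftarrow K_0\to K_m$. The transfer principle applies again. ∎

Since $\mathrm{Ext}^2_{\mathbb Z}=0$, every $\mathbf{Add}(d)$ embeds in one for which $d$ is a zero homomorphism.

### 4.2 Three types

**Theorem** (three types). *Let $\mathcal B$ be a small union bicategory whose objects are generated by three objects under $\otimes,\oplus,I,O$. Then $\mathcal B$ embeds in some $\mathbf{Add}(d)$. In particular, linear instance data are complete for union ologs with at most three basic types.*

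*Proof.* Take the base $E$ given by the representation theorem. Its lattice $L$ is modular, and is generated by three elements together with $0$ and $1$. By Dedekind's description of the free modular lattice on three generators, $L$ is finite and lies in the variety generated by the diamond $M_3$. The subdirectly irreducible members of that variety are $M_3$ and the two-element lattice $\mathbf 2$ [Grä11]. So homomorphisms onto $\mathbf 2$ and $M_3$ separate the elements of $L$. By untwisting, it is enough to show that $\mathrm{Ext}^2(C,K)=0$.

For an abelian group $A$ and an upper set $U\subseteq L$, let $A[U]$ be the functor that is constantly $A$ on $U$ and zero elsewhere. A maximal chain of $L$ filters $C$ by the subfunctors $l\mapsto C_{l\wedge c}$, with $c$ in the chain. The first of these is $C_0[L]$. By (B1) and (B2), the quotient at a covering $c<c'$ is
$$l\mapsto C_{l\wedge c'}/C_{l\wedge c}\cong C_{(l\wedge c')\vee c}/C_c .$$
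This is $A[U]$, where $A=C_{c'}/C_c$ and $U=\{l:(l\wedge c')\vee c=c'\}$.

Choose a homomorphism $\rho$ onto $\mathbf 2$ or $M_3$ that separates $c$ from $c'$. Then $\rho c<\rho c'$ is a covering, and $U$ is the preimage of the set defined in the same way from this covering. In $\mathbf 2$ or $M_3$, that set is a union of at most two principal filters. As $L$ is finite, it follows that $U={\uparrow}u\cup{\uparrow}v$ for some $u,v\in L$. The set $L={\uparrow}0$ also has this form. There is an exact sequence
$$0\to A[{\uparrow}(u\vee v)]\to A[{\uparrow}u]\times A[{\uparrow}v]\to A[U]\to0 .$$

The exact functor $A\mapsto A[{\uparrow}u]$ is left adjoint to evaluation at $u$, which is also exact. Hence $\mathrm{Ext}^n(A[{\uparrow}u],K)=\mathrm{Ext}^n_{\mathbb Z}(A,K_u)$, and $\mathrm{Ext}^2(A[U],K)$ is the cokernel of
$$\mathrm{Ext}^1_{\mathbb Z}(A,K_u)\times\mathrm{Ext}^1_{\mathbb Z}(A,K_v)\to\mathrm{Ext}^1_{\mathbb Z}(A,K_{u\vee v}).$$
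This cokernel vanishes, because $K_u\to K_{u\vee v}$ is surjective and $\mathrm{Ext}^1_{\mathbb Z}(A,-)$ is right exact. Induction along the filtration gives $\mathrm{Ext}^2(C,K)=0$. ∎

### 4.3 Four types

Fix a prime $p$. Let $L$ be the lattice of subspaces of $V=\mathbb F_p^3$. We write $a$ for points and $b$ for lines of the projective plane, that is, for subspaces of dimensions one and two. Consider the linear map
$$\delta\colon\prod_{0<l<V}\mathrm{Hom}(l,V/l)\to\prod_{a<b}\mathrm{Hom}(a,V/b),\qquad(\delta\psi)_{ab}=\psi_b|_a-\psi_a \bmod b .$$
With $n=p^2+p+1$, the source has dimension $4n$ and the target has dimension $(p+1)n$. Each endomorphism of $V$ induces an element of $\ker\delta$, and only the scalars induce zero. So $\delta$ has rank at most $4n-8$. This is less than $(p+1)n$ for every $p$; for $p=2$ the inequality is $20<21$.

The map $\delta$ is $GL(V)$-equivariant, and $GL(V)$ permutes the one-dimensional factors of the target transitively. So none of these factors lies in the image. Fix a nonzero $\varphi$ supported on a single flag. Then $\varphi\notin\operatorname{im}\delta$.

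We use $\varphi$ to twist a base $E_p$ over $L$, with $K_l=V/l$ and $C_l=l$. If $l$ is not a point, put $P_l=V/l$, $Q_l=l$ and $d_l=0$. For a point $a$, choose a generator $g_a$ and put
$$P_a=\mathbb Z/p\times V/a,\qquad Q_a=\mathbb Z/p^2,\qquad d_a(e,v)=pe .$$
The transition $P_0\to P_a$ is $v\mapsto(0,v)$. The transitions out of $Q_a$ are $s\mapsto sg_a$. For $a<b$, the transition $P_a\to P_b$ is
$$(e,v)\mapsto v+e\,\varphi_{ab}(g_a).$$
All other transitions are the canonical ones.

Call an object $X$ with label $l$ *thin* if $K_l\to N(X)$ and $G(X)\to C_l$ are isomorphisms. Equivalently, the first map is an isomorphism and $q$ is surjective. Equivalently again, the second is an isomorphism and $i$ is injective. Each point $a$ labels a thin object, namely $\mathbb Z/p^2\times V/a$ with $i(e,v)=(pe,v)$ and $q$ the first projection.

The product of thin objects on distinct lines $b,b'$ is thin, since its $q$ is surjective and $K_{b\wedge b'}\cong K_b\times K_{b'}$. Dually, the coproduct of thin objects on distinct points is thin.

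Choose thin objects on four points in general position. Let $\mathcal B_p$ be the full sub-bicategory of $\mathbf{Add}(E_p)$ on the expressions built from them by $\otimes,\oplus,I,O$. Four such points generate the projective plane over a prime field. So $\mathcal B_p$ contains a thin object $X_l$ for every point and every line $l$. Since $H(I,I)=V$, the two extreme scalars $\top,\bot\colon I\to I$ are distinct in $\mathcal B_p$.

**Proposition** (collapse). *The scalars $\top$ and $\bot$ are equal in all linear instance data for $\mathcal B_p$.*

*Proof.* We first express $\varphi$ in terms of the groups $H(X_a,X_b)$. By thinness, there are linear maps $\psi_l\colon l\to V/l$ such that
$$py=i\psi_b(qy)\quad(y\in X_b),\qquad px=i(1,\psi_a(g_a))\quad(x\in X_a,\ qx=1).$$
For $a<b$, consider the homomorphisms
$$j=N(\iota_2)\colon V/b=N(X_b)\to H(X_a,X_b),$$
$$r=N(1\oplus t)\colon H(X_a,X_b)\to H(X_a,I)=G(X_a)=a .$$
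The elements $(1;x,y)$ generate $H(X_a,X_b)$, and $r$ sends each of them to $g_a$. Moreover
$$p\,\theta(1;x,y)=\iota_2(py)-\iota_1(px)=j\big(\psi_b(g_a)-\psi_a(g_a)-\varphi_{ab}(g_a)\big).$$
Hence, with $\chi=\delta\psi-\varphi$,
$$p\cdot\mathrm{id}_{H(X_a,X_b)}=j\circ\chi_{ab}\circ r.\tag{3}$$

Now let $\Phi\colon\mathcal B_p\to\mathbf{Add}(d)$ be structure-preserving. By untwisting we may assume that $d$ is a zero homomorphism $K'\to C'$. Write $X'=\Phi X$. Through graphs, $\Phi$ sends morphisms of $\mathbf{Fact}(E_p)$ between objects of $\mathcal B_p$ to morphisms of $\mathbf{Fact}(d)$, preserving finite products and coproducts.

We claim that $\Phi$ acts on *all* homomorphisms $\alpha\colon N(X)\to N(Y)$. The object $X\otimes O$ has underlying group $N(X)\times V$, and
$$\tilde\alpha(x,k)=(\alpha(x-ik)+ik,\;k)$$
is a morphism $X\otimes O\to Y\otimes O$ over $O$. Restricting $\Phi\tilde\alpha$ to the kernels of the projections to $O$ gives a homomorphism $T\alpha\colon N(X')\to N(Y')$. This construction is functorial. If $\alpha=N(f)$, then $\tilde\alpha=f\otimes1$, so $T\alpha=N(\Phi f)$. In particular $T$ preserves finite products, and is therefore additive.

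Since $N(X_b)\cong\mathbb F_p$, every finite $\mathbb F_p$-vector space $A$ occurs as some $N(X)$. By additivity, $T$ is naturally isomorphic on these spaces to $A\mapsto A_W:=A\otimes_{\mathbb F_p}W$, where $W=T(\mathbb F_p)$.

Because $H(X,Y)=N(X\oplus Y)$ and $G(X)=H(X,I)$, the functor $T$ also carries $H$ and $G$ to their counterparts in $\mathbf{Fact}(d)$. Thus $K'=N(O)$ and $C'=G(I)$ are both identified with $V_W$. The map $K'\to N(X'_l)$ is the projection onto $(V/l)_W$, and $G(X'_l)\to C'$ is the inclusion of $l_W$. So $X'_l$ is an extension
$$0\to(V/l)_W\to X'_l\to l_W\to0,$$
and multiplication by $p$ induces a linear map $\psi'_l\colon l_W\to(V/l)_W$.

For $(s;x,y)\in H(X'_a,X'_b)$, the calculation above, now with no twist, gives
$$p\,\theta(s;x,y)=(Tj)\big(\psi'_b(s)-\psi'_a(s)\big).$$
Applying $T$ to (3) shows that the left side is also $(Tj)\big((\chi_{ab})_W(s)\big)$. Every $s\in a_W$ occurs here. Also $Tj$ is injective: an element of its kernel has the form $ik$, where $k\in K'$ vanishes in $X'_a$, so that $k\in a_W\subseteq b_W$. Therefore
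$$(\chi_{ab})_W=\psi'_b|_{a_W}-\psi'_a\bmod b_W\qquad\text{for all }a<b.$$

Suppose $W\neq0$. Choose $w\in W$ and a functional $\lambda$ with $\lambda(w)=1$, and put $\psi''_l(v)=(1\otimes\lambda)\psi'_l(v\otimes w)$. Then $\chi=\delta\psi''$, so $\varphi=\delta(\psi-\psi'')$, a contradiction. Hence $W=0$, and $H(I,I)=C'=0$ in $\mathbf{Add}(d)$. ∎

To obtain a finite presentation we use ultraproducts. An ultraproduct of bases $E_j$ is a base over the ultraproduct of their lattices. The constructions $\oplus$ and $N$ commute with ultraproducts, as do images, preimages, sums and intersections of submonoids. By (2), an ultraproduct of small full sub-bicategories of the $\mathbf{Add}(E_j)$, each closed under $\otimes,\oplus,I,O$, embeds in $\mathbf{Add}(\prod_{\mathcal U}E_j)$. If each $E_j$ is a single homomorphism, then so is their ultraproduct.

**Theorem** (four types). *There is a union olog with four basic types in which the subsumption $\top\le\bot$ of scalars is not derivable, although it holds in all linear instance data.*

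*Proof.* Let $\Sigma$ range over the finite presentations consisting of the four generating types of $\mathcal B_2$, finitely many morphisms of $\mathcal B_2$, and finitely many subsumptions true in $\mathcal B_2$. The olog presented by $\Sigma$ maps to $\mathcal B_2$, so it does not derive $\top\le\bot$.

Suppose that each of these ologs had linear instance data in which $\top\le\bot$ fails. Take their ultraproduct along an ultrafilter containing every set $\{\Sigma':\Sigma'\supseteq\Sigma\}$. The result is linear instance data for $\mathcal B_2$ in which $\top\le\bot$ fails, contradicting the collapse proposition. ∎

### 4.4 Finite axiomatizability

**Theorem** (no finite axiomatization). *No finite set of first-order axioms characterizes the small union bicategories that embed in some $\mathbf{Add}(d)$.*

*Proof.* By the collapse proposition, no $\mathcal B_p$ has such an embedding. By Łoś's theorem, it suffices to show that a nonprincipal ultraproduct of the $\mathcal B_p$ has one. This ultraproduct embeds in $\mathbf{Add}(E)$, where $E=\prod_{\mathcal U}E_p$. The lattice of $E$ again consists of $0$, points, lines and $1$.

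If $l$ is not a point, then $Q_l=C_l$. If $a$ is a point, then $Q_a\to C_a$ is the surjection $\prod_{\mathcal U}\mathbb Z/p^2\to\prod_{\mathcal U}\mathbb Z/p$. Every nonzero integer is invertible modulo almost all $p^2$. So this is a surjection of $\mathbb Q$-vector spaces, and we may choose an additive section.

These sections form a natural section $C\to Q$, because $C_0=0$, distinct points are incomparable, and $Q_a\to Q_l$ factors through $C_a$ for $l>a$. Hence $[E]=0$, and the untwisting lemma finishes the proof. ∎

## 5 Conclusion and outlook

The axioms of a union bicategory mention no arithmetic, yet every small model is built from submonoids of abelian groups. The bicategories $\mathbf{Add}(E)$ form a complete family of prototypes. The simpler bicategories $\mathbf{Add}(d)$ suffice for three types and not for four.

Two questions remain. The base constructed in Appendix B depends on a choice of model, and we have shown only that the vanishing of its class is sufficient for an embedding in some $\mathbf{Add}(d)$. It would be good to have an intrinsic condition that is also necessary. Secondly, our four-type example uses subsumption axioms. We do not know whether linear instance data are complete for free union bicategories on four or more types.

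## References

- [BDS21] F. Bonchi, A. Di Giorgio, P. Sobociński. Diagrammatic polyhedral algebra. arXiv:2105.10946.
- [BDS23] F. Bonchi, A. Di Giorgio, A. Santamaria. Deconstructing the calculus of relations with tape diagrams. POPL 2023. arXiv:2210.09950.
- [BGJ19] D. Bourn, M. Gran, P.-A. Jacqmin. On the naturalness of Mal'tsev categories. arXiv:1904.06719.
- [Bou91] D. Bourn. Normalization equivalence, kernel equivalence and affine categories. *Lecture Notes in Math.* 1488 (1991), 43–62.
- [BPS17] F. Bonchi, D. Pavlovic, P. Sobociński. Functorial semantics for relational theories. arXiv:1711.08699.
- [BSSS21] F. Bonchi, A. Santamaria, J. Seeber, P. Sobociński. On doctrines and cartesian bicategories. arXiv:2106.08142.
- [Car89] A. Carboni. Categories of affine spaces. *J. Pure Appl. Algebra* 61 (1989), 243–250.
- [CW87] A. Carboni, R. F. C. Walters. Cartesian bicategories I. *J. Pure Appl. Algebra* 49 (1987), 11–32.
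- [FS90] P. Freyd, A. Scedrov. *Categories, Allegories.* North-Holland, 1990.
- [FZ17] B. Fong, F. Zanasi. A universal construction for (co)relations. arXiv:1703.08247.
- [Grä11] G. Grätzer. *Lattice Theory: Foundation.* Birkhäuser, 2011.
- [Law15] F. Lawler. Fibrations of predicates and bicategories of relations. arXiv:1502.08017.
- [Pat17] E. Patterson. Knowledge representation in bicategories of relations. arXiv:1706.00526.

## A Additive relations over a base

We prove the proposition of Section 3.2. Call a commutative square of abelian groups *exact* if its initial corner maps onto the pullback of the other three.

**Lemma** (gluing). *The functor $G$ takes pullbacks in $\mathbf{Fact}(E)$ to exact squares, and $N$ takes pushouts to exact squares.*

*Proof.* Let $f\colon(l,X)\to(n,Z)$ and $g\colon(m,Y)\to(n,Z)$ be morphisms, and suppose that $fx-gy=iu$ with $u\in P_n$. The classes of $qx$ and $qy$ agree in $C_n$, and hence in $C_{l\vee m}$. By (B2), both come from the class of some $s\in Q_{l\wedge m}$. After changing $x$ and $y$ by elements of $iP_l$ and $iP_m$, we may assume that they lie over $s$. Then $u\in K_n$. By (B1), we can change $x$ by an element of $iK_l$ to arrange that $fx=gy$. Now $(s;x,y)$ is the required element of the pullback.

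For the second claim, apply the faithful exact functor $\mathrm{Hom}(-,\mathbb Q/\mathbb Z)$. It turns $E$ into a base over $L^{\mathrm{op}}$, pushouts into pullbacks, and $N$ into $G$. ∎

**Lemma** (comparison). *The homomorphism $\theta$ is bijective.*

*Proof.* Let $(w,-x,y)$ represent an element of $N(X\oplus Y)$. The classes of $qx$ and $qy$ agree in $C_{l\vee m}$. As before, we may change the representative so that $x$ and $y$ lie over a common $s\in Q_{l\wedge m}$. Then $w\in K_{l\vee m}$. It lifts to $K_l$, so it can be absorbed into $x$. Thus $\theta$ is surjective.

Suppose that $\theta(s;x,y)=0$. Then $x=iu$ and $y=iv$, where $u\in P_l$ and $v\in P_m$ agree in $P_{l\vee m}$. The class of $s$ vanishes in $C_l$, and hence in $C_{l\wedge m}$. Subtracting an element of $iP_{l\wedge m}$, we may assume that $s=0$. Then $u\in K_l$ and $v\in K_m$, and by (B2) they come from a single $k\in K_{l\wedge m}$. So $(s;x,y)=ik$, which is zero in $G(X\otimes Y)$. ∎

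**Lemma** (composition). *Let $a\in H(X,Y)$, $b\in H(Y,Z)$ and $c\in H(X,Z)$. Then $\iota_{12}a+\iota_{23}b=\iota_{13}c$ if and only if some $w\in G(X\otimes Y\otimes Z)$ has projections $a,b,c$.*

*Proof.* If $w=(s;x,y,z)$ exists, the equation reads $(y-x)+(z-y)=z-x$.

Conversely, assume the equation. Apply the homomorphism $X\oplus Y\oplus Z\to G(Y)$ that kills $X$, $Z$ and the image of $i$. It shows that $a$ and $b$ have the same projection to $G(Y)$. By gluing, some $w$ has projections $a$ and $b$. Subtracting its three projections, we may assume that $a=b=0$ and $\iota_{13}c=0$.

Apply the gluing lemma to the pushout of $X\oplus Z\leftarrow O\to Y$. It gives $k\in K_0=N(O)$ with image $c$ in $X\oplus Z$ and image $0$ in $Y$. Take $w=(0;0,0,ik)$. Its projection to $X\otimes Y$ is zero. Its projection to $Y\otimes Z$ is the image of $k$, so it vanishes in $G(Y\otimes Z)$. Its projection to $X\otimes Z$ is sent by $\theta$ to $c$. ∎

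*Proof of the proposition.* We use the passage from elementary existential doctrines to bicategories of relations [BSSS21], in the following form. Let $\mathcal C$ have finite limits, and let $D$ be a contravariant functor from $\mathcal C$ to meet-semilattices with top. Suppose that the reindexing maps have left adjoints $\exists$ satisfying Frobenius reciprocity, and the Beck–Chevalley condition for pullbacks. Then the posets $D(X\times Y)$ are the hom-posets of a bicategory of relations. Its composition is $\exists_{\pi_{13}}(\pi_{12}^*R\wedge\pi_{23}^*S)$, and the graphs $\exists_{\langle1,f\rangle}\top$ define a functor from $\mathcal C$ to its maps that preserves finite products.

First take $\mathcal C=\mathbf{Fact}(E)$, and let $D(X)$ be the poset of submonoids of $G(X)$. Reindexing is inverse image and $\exists$ is direct image. Frobenius reciprocity holds for arbitrary subsets, and the Beck–Chevalley condition follows from gluing. We obtain a bicategory of relations with composition (1).

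Next take $\mathcal C=\mathbf{Fact}(E)^{\mathrm{op}}$, and let $D(X)$ be the poset of submonoids of $N(X)$ under reverse inclusion. Reindexing is direct image and $\exists$ is inverse image. Frobenius reciprocity is the identity $f^{-1}(fA+B)=A+f^{-1}B$, which holds for submonoids of abelian groups. The Beck–Chevalley condition again follows from gluing. We obtain a bicategory of relations with composition (2).

By the comparison and composition lemmas, $\theta$ identifies the two compositions. It also identifies the two graphs $\operatorname{im}G\langle1,f\rangle$ and $\ker N[f,1]$ of a morphism $f\colon X\to Y$, because $[f,1]$ sends $\theta(s;x,y)$ to $y-fx$. In particular it identifies the identities. So the second bicategory is the first with its order reversed, and the graph functor preserves both finite products and finite coproducts. ∎

## B Union bicategories and additive relations

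We prove the representation theorem. Fix a small union bicategory $\mathcal B$. We choose a model of its $\otimes$-structure in sets, show that $\oplus$ makes these sets into abelian groups, and assemble the groups into a base.

**A pointed model.** A small bicategory of relations admits a set of functors $F_j$ to $\mathbf{Rel}$ that preserve meets, $\dagger$, $\otimes$ and $I$, and jointly reflect the order. This is the completeness theorem for regular logic; see [FS90, §§2.15–2.16] together with [Law15, Theorem 2.2.34]. Let $F$ be the product of the $F_j$ over all pairs $(j,o)$ with $o\in F_j(O)$. It preserves the same structure, and $F(O)$ has a tautological element $0$. We write $f(x)$ for the action of a map, and $0$ for $o_X(0)\in F(X)$.

For $R\colon O\to X$, put
$$|R|=\{x\in F(X):(0,x)\in F(R)\}.$$
This is a product of sets, one for each pair $(j,o)$. All of them are nonempty, because $R\ge o_X$. It follows that $R\le S$ if and only if $|R|\subseteq|S|$. Moreover $|R\cap S|=|R|\cap|S|$, $|\top|=F(X)$, and $|RS|$ is the image of $|R|$ under $F(S)$.

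**Lemma** (addition). *The sets $F(X)$ are abelian groups, maps act by homomorphisms, and $|R\cup S|=|R|+|S|$ for all $R,S\colon O\to X$. In particular, each $|R|$ is a submonoid.*

*Proof.* The slice $\mathrm{Map}(\mathcal B)/O$ has zero object $O$ and coproduct $\oplus$. For an object $r\colon Z\to O$, put $F_0(Z)=\{z\in F(Z):r(z)=0\}$. Given a second object $r'\colon Z'\to O$, consider the maps $p_1=1\oplus r'$ and $p_2=r\oplus1$ from $Z\oplus Z'$ to $Z$ and $Z'$. By functoriality of $\oplus$,
$$p_1^\dagger p_2=r\oplus r'^\dagger=rr'^\dagger,\qquad o\,p_1p_1^\dagger=o_Z\oplus r'^\dagger=r'^\dagger\iota_2 .$$
The second equation says that $p_1(w)=0$ exactly when $w=\iota_2(z')$ for some $z'\in F_0(Z')$. In that case $p_2(w)=z'$. Hence the reflexive relation $e=p_1p_1^\dagger\cap p_2p_2^\dagger$ has $|oe|=\{0\}=|o|$, and (U3) gives $e=1$.

Thus $(p_1,p_2)$ tabulates $rr'^\dagger$. So it is a pullback of $r$ and $r'$ in $\mathrm{Map}(\mathcal B)$, and $F$ preserves this pullback. The slice therefore has finite biproducts, and $F_0$ preserves finite products. Consequently $F_0$ takes values in commutative monoids, with addition induced by $\blacktriangledown$. We give $F(X)$ the monoid structure of $F_0(X\otimes O)=F(X)\times\{0\}$.

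For the formula for joins, let $Z=X\otimes O$ and $r=\pi_2$. Put $R'=R\pi_1^\dagger\cap r^\dagger$, and define $S'$ likewise. Then $|R'|=|R|\times\{0\}$, so $R'\pi_1=R$ and $R'r=1_O$, and similarly for $S'$. The relation $1\oplus S'\colon Z\to Z\oplus Z$ satisfies
$$(1\oplus S')p_1=1,\qquad(1\oplus S')p_2=rS'.$$
So it relates $z\in F_0(Z)$ to exactly those elements whose first component is $z$ and whose second lies in $|S'|$. Since $R'\oplus S'=R'(1\oplus S')$, we get $|R'\oplus S'|=|R'|\times|S'|$ inside $F_0(Z\oplus Z)$. Now $R\cup S=(R'\oplus S')\blacktriangledown\pi_1$ gives $|R\cup S|=|R|+|S|$.

Finally, apply the dual modular law with $R=o_X$, $S=\pi_1^\dagger\colon X\to X\otimes X$ and $T=\top_{O,X}\Delta$. Since $TS^\ddagger=\top$, it shows that $F(X)^2$ is the sum of $\{0\}\times F(X)$ and the diagonal. Writing $(x,0)=(0,y)+(x,x)$ produces an inverse $y$ for $x$. ∎

**Exact squares.** Put $h(X,Y)=F(X\oplus Y)$. For maps $f\colon X\to X'$ and $g\colon Y\to Y'$, functoriality of $\oplus$ gives $(f\oplus1)^\dagger(1\oplus g)=(1\oplus g)(f\oplus1)^\dagger$. Applying $F$ shows that the square
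$$\begin{array}{ccc}h(X,Y)&\to&h(X,Y')\\ \downarrow&&\downarrow\\ h(X',Y)&\to&h(X',Y')\end{array}\tag{4}$$
is exact. Note that $h(O,I)=h(I,O)=F(I)=0$.

**Supports.** Define the *support* of $X$ to be the pair $\sigma(X)=(\kappa(X),\gamma(X))$, where
$$\kappa(X)=\ker\big(F(O)\to F(X)\big),\qquad\gamma(X)=|\ulcorner t_X^\dagger t_X\urcorner|\subseteq h(I,I).$$
The morphisms $t_X$ and $t_X^\dagger$ are the top elements of their hom-posets. By the first formula in (U4), $\gamma(X)$ is therefore both the image of $h(X,I)$ and the image of $h(I,X)$ in $h(I,I)$. So $\sigma(X)$ is a pair of subgroups, and a map $X\to Y$ forces $\sigma(X)\le\sigma(Y)$.

**Lemma** (supports). *We have $\sigma(X\otimes Y)=\sigma(X)\wedge\sigma(Y)$ and $\sigma(X\oplus Y)=\sigma(X)\vee\sigma(Y)$. The supports of $O$ and $I$ are the least and greatest pairs of subgroups.*

*Proof.* Put $e_X=t_X^\dagger t_X$. Then $e_{X\otimes Y}=e_X\otimes e_Y=e_X\cap e_Y$. Since $t_{X\oplus Y}=(t_X\oplus t_Y)\blacktriangledown$, we also have $e_{X\oplus Y}=e_X\cup e_Y$. By the addition lemma, this settles $\gamma$.

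We have $\kappa(X\otimes Y)=\kappa(X)\cap\kappa(Y)$ because $F$ preserves products. Let $k\in\kappa(X\oplus Y)$. By (4) for $(o_X,o_Y)$, there is $k'\in\kappa(Y)$ with the same image as $k$ in $F(X)$. So $k\in\kappa(X)+\kappa(Y)$, and the reverse inclusion is clear. The last claim follows from $F(I)=0$. ∎

The supports thus form a bounded sublattice $L$ of a product of two subgroup lattices. In particular $L$ is modular. We write its elements as $l=(\kappa_l,\gamma_l)$.

**Lemma** (sequences). *For every object $W$, the map $h(O,W)\to h(I,W)$ has kernel $F(O)/\kappa(W)$ and cokernel $\gamma(W)$, naturally in $W$. If $\sigma(X)=\sigma(W)$, the following sequences are exact:*
$$0\to h(X,O)\to h(X,W)\to h(I,W),\qquad 0\to h(O,W)\to h(X,W)\to h(X,I)\to0.\tag{5}$$

*Proof.* For arbitrary $X$ and $W$, both sequences are exact at $h(X,W)$, by (4) for $(t_X,o_W)$ and $(o_X,t_W)$. Taking $X=O$ in the first and $X=I$ in the second gives the kernel and the cokernel.

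Now let $\sigma(X)=\sigma(W)$. By (4) for $(o_X,o_W)$, an element of $h(X,O)$ that vanishes in $h(X,W)$ comes from $\kappa(W)=\kappa(X)$, and so is zero. The same argument applies to $h(O,W)$. An element of $h(X,I)$ has its image in $\gamma(X)=\gamma(W)$, so it lifts to $h(X,W)$ by (4) for $(t_X,t_W)$. ∎

*Proof of the representation theorem.* We need an object $W$ of each support, chosen functorially. A directed colimit serves this purpose. For $l\in L$, put
$$h_l(X)=\operatorname*{colim}_{\mathcal S}\;h\Big(X,\bigoplus_{Z\in\mathcal S}Z\Big),$$
where $\mathcal S$ ranges over the finite sets of objects of support at most $l$. This is functorial in both $l$ and $X$. The coproduct has support exactly $l$ for a cofinal family of sets $\mathcal S$, so the preceding lemma passes to the colimit.

Let $E$ be given by $P_l=h_l(O)\to h_l(I)=Q_l$. Then $K_l=F(O)/\kappa_l$ and $C_l=\gamma_l$. Meets and joins in $L$ are intersections and sums, so (B1) and (B2) hold.

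Define $U\colon\mathrm{Map}(\mathcal B)\to\mathbf{Fact}(E)$ by sending $X$ to the factorization
$$h_l(O)\to h_l(X)\to h_l(I),\qquad l=\sigma(X).$$
It preserves $O$ and $I$. By (5), the map $i$ of $UX$ is injective, and there are natural isomorphisms
$$N(UX)\cong F(X),\qquad G(UX)\cong h(X,I).$$

We claim that $U$ preserves binary coproducts. The comparison morphism $UX\oplus UY\to U(X\oplus Y)$ connects two objects with the same label. The map $i$ of its target is injective, and hence so is that of its source. By the short five lemma, it suffices to show that the induced map on $G$,
$$h(X,I)\times h(Y,I)\to h(X\oplus Y,I),$$
is bijective.

For surjectivity, apply (U4) and the addition lemma to $t_{X\oplus Y}=\iota_1^\dagger t_X\cup\iota_2^\dagger t_Y$. For injectivity, consider the map $X\oplus Y\oplus I\to X\oplus I$ that sends $Y$ to $I$. It induces the identity on $h(X,I)$. It kills $h(Y,I)$, since its restriction to $Y\oplus I$ factors through $I$. The same holds with $X$ and $Y$ exchanged, which proves the claim.

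We now have natural isomorphisms $N(UX_1\oplus\dots\oplus UX_n)\cong F(X_1\oplus\dots\oplus X_n)$. Define $\Phi\colon\mathcal B\to\mathbf{Add}(E)$ by
$$\Phi X=UX,\qquad\Phi R=|\ulcorner R\urcorner|\subseteq F(X\oplus Y)\cong H(UX,UY).$$
By (U4) and the addition lemma, $\Phi R$ is a submonoid, and $\Phi$ preserves meets and joins and reflects the order. Applying $|\cdot|$ to the last two formulas of (U4) gives exactly (2), so $\Phi$ preserves identities and composition. It also preserves $I$ and $O$. Hence $\Phi$ is an embedding, and by construction every element of $L$ is the label of some $\Phi X$. ∎
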